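\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\edb}{\mathit{edb}_{M,p,\sigma}}
\newcommand{\out}{\mathit{out}}
\newcommand{\excl}{\mathit{excl}}
\newcommand{\NP}{\mathit{NP}}

\title{On the Expressibility of a Single Clause\\ in Stable Logic Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marek and Remmel \cite{mr03} proved that one $\mathrm{DATALOG}^{\neg}$ program
solves all $\NP$ search problems under the stable semantics. For every
nondeterministic one-tape Turing machine $M$, run-time polynomial $p$ and input
$\sigma$, there is an extensional database over which the stable models of the
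program correspond one-to-one to the computations of $M$ that accept $\sigma$
within $p(|\sigma|)$ steps. The database is computable in time polynomial in
$p(|\sigma|)$ and the lengths of $M$, $p$ and $\sigma$, and a random access
machine can decode a model in linear time. We give a short, self-contained
proof of this theorem, using a different program and database. The program is
the single clause $\out(Y)\leftarrow \excl(X,Y),\neg\,\out(X)$, and the
evolving tape is never represented. Instead, each step points to the previous
step made in the same cell, so that a computation can be verified by looking
at two steps at a time.
\end{abstract}

\section{Introduction}\label{intro}

In Answer Set Programming one solves a problem by writing a program whose
models encode the solutions. Its basic form is Stable Logic Programming (SLP),
in which function-free programs with negation are read under the stable
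semantics of Gelfond and Lifschitz \cite{gl88}. In practice the program is
written once, and each instance of the problem is supplied as a set of facts.
One would like to know exactly which problems can be treated in this way.

The first answers concerned decision problems. Marek and Truszczy\'nski
\cite{mt91} established the $\NP$-completeness of stable model existence for
propositional programs, and Schlipf \cite{sch95} showed that fixed
function-free programs express exactly the decision problems in $\NP$. The
corresponding question for search problems was left open in \cite{mt99}.

A {\em search problem} assigns to each instance $I$ a possibly empty set $S_I$
of solutions. It is an {\em $\NP$ search problem} if $S_I$ is the set of
outputs of the accepting computations on $I$ of some nondeterministic
polynomial time Turing machine. It is {\em solved by a uniform logic program}
$P$ if there are polynomial time functions $\mathit{edb}$ and $\mathit{sol}$
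such that, for each instance $I$,
\begin{enumerate}
\item $\mathit{edb}(I)$ is an {\em extensional database}, that is, a finite set
of ground facts, and
\item $\mathit{sol}(I,\cdot)$ maps the set of stable models of
$\mathit{edb}(I)\cup P$ onto $S_I$.
\end{enumerate}
Marek and Remmel \cite{mr03} showed that these two classes of problems
coincide. Their main theorem says more: there is one program whose stable
models, over a suitable database, are in one-to-one correspondence with the
accepting computations of any given machine on a given input within a given
polynomial time bound. East and Truszczy\'nski \cite{et02} obtained the same
class of search problems for a logic of propositional schemata.

The proof in \cite{mr03} follows Cook \cite{co71}. Twenty clauses, defining
eight predicates, maintain the state, the head position and the contents of
every cell at every time, and select the instructions. The stable models are
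then identified by a simultaneous induction over these predicates. One can
also obtain the theorem by composing a solution-preserving form of Cook's
reduction with a fixed program for satisfiability. That route is short only if
the reduction is quoted. In full, it requires the same table of cells and
times, a proof that each computation gives exactly one satisfying assignment,
and an analysis of the second encoding.

Our aim is to prove the theorem without this table. A machine finds in a cell
whatever it wrote there on its last visit. We therefore let the record of a
step name the time of that visit. If the record is wrong about the time or the
symbol, this can be seen from the record itself or from {\em one} earlier
record. Thus an accepting computation amounts to a choice of one record for
each time, no two of them in conflict, and a single clause can make such a
choice. No conditions are needed to carry unscanned cells from one time to the
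next, and the least model of a reduct can be written down without induction.
The cost is a database whose size is a polynomial of higher degree than in
\cite{mr03}. We replace the program of that paper and do not reprove facts
about its particular clauses. Its database can be kept if one adds Horn
clauses to ours, as we explain at the end.

The ingredients have a history. Our clause is the familiar win-move rule with
its edges reversed \cite{lx23}; Flum, Kubierschky and Lud\"ascher \cite{fkl00}
used that rule as a normal form for the well-founded semantics. The connection
between stable models and kernels of directed graphs, which we verify in
Step~1 of the proof, is well known \cite{dt96,du95}, as is the
$\NP$-completeness of kernel existence \cite{ch73}. Costantini and Provetti
\cite{cp05} report a suggestion of Marek and Remmel that their simulation can
be rewritten with purely negative bodies. Choosing one vertex from each block
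subject to pairwise compatibility is the pattern of Karp's reduction to the
clique problem \cite{ka72}. Last visits appear in the proof of Cook's theorem
by Arora and Barak \cite[Section~2.3]{ab09}, who first make the machine
oblivious so that these times are known in advance. They also appear in
\cite{ss26}, where the movements of the heads between blocks of tape are
enumerated. Here the time of the last visit is guessed as part of the step,
which lets us leave the machine as it is and keep every test pairwise.

\section{Technical preliminaries}\label{techprel}

A $\mathrm{DATALOG}^{\neg}$ program is a finite set of clauses
$A\leftarrow B_1,\ldots,B_j,\neg C_1,\ldots,\neg C_k$ whose atoms contain no
function symbols. We identify a fact $A\leftarrow$ with the atom $A$. The
program is grounded by substituting its constants for its variables in all
possible ways. Let $S$ be a set of ground atoms of its language. The
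{\em reduct} with respect to $S$ is obtained by discarding each ground clause
that negates a member of $S$, and erasing the negative literals from the
others. The set $S$ is a {\em stable model} if it is the least model of this
reduct.

Let $M$ be a nondeterministic Turing machine with start state $s_0$, final
state $f$, and one tape with cells $0,1,2,\ldots$. We regard its transition
relation $\delta$ as a set of {\em instructions} $\la q,a,q',a',d\ra$ with
$d\in\{-1,0,1\}$. Such an instruction can be executed in cell $c$ when the
state is $q$, the head scans cell $c$, that cell holds $a$, and $c+d\geq 0$.
The machine then writes $a'$, enters state $q'$ and moves to cell $c+d$. On an
input $\sigma$ of length $n$, the machine starts in state $s_0$ at cell $0$,
and cell $c$ holds $\sigma(c)$, which we take to be the blank for $c\geq n$.

Suppose that $M$ has made its first $t$ steps, executing
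$i_u=\la q_u,a_u,q'_u,a'_u,d_u\ra$ in cell $c_u$ for $0\leq u<t$. By the
definition of a step, its configuration is now as follows.
\begin{enumerate}
\item[(A)] The state and the head position are $(s_0,0)$ if $t=0$, and
$(q'_{t-1},\,c_{t-1}+d_{t-1})$ otherwise.
\item[(B)] Cell $c$ holds $a'_u$ for the greatest $u<t$ with $c_u=c$. If there
is no such $u$, it holds $\sigma(c)$.
\end{enumerate}

Let $p$ be a polynomial with non-negative integer coefficients, and put
$N=p(n)$. As in \cite{mr03}, we let the machine idle once it has accepted: the
instructions for state $f$ are exactly $\la f,a,f,a,0\ra$, one for each tape
symbol $a$. A {\em valid run} is a sequence $\la i_0,\ldots,i_N\ra$ of
instructions that $M$ can execute in succession on input $\sigma$, with
$q_N=f$. Each computation that reaches $f$ in at most $N$ steps extends by
idling to exactly one valid run, and each valid run arises from exactly one
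such computation. We identify the two.

Linear time will refer to a random access machine that receives a model as a
list of its atoms, in any order.

\section{Uniform coding of Turing Machines by a Single Clause}\label{tmcode}

The program $P_1$ consists of the clause
\[
\out(Y)\leftarrow \excl(X,Y),\ \neg\,\out(X).
\]
We read $\excl(X,Y)$ as ``$X$ excludes $Y$'' and $\out(Y)$ as ``$Y$ is not
chosen''.

Now fix $M$, $p$ and $\sigma$. The constants of the database $\edb$ are of two
kinds, the {\em times} $0,\ldots,N$ and the {\em records}. Each record is a
tuple, used as the name of a single constant. Group~1 below defines the
records, and Groups~2 and~3 list all the facts of $\edb$.

\medskip\noindent{\bf Group 1.} A record is a tuple $\la t,c,\ell,i\ra$, with
integers $0\leq t,c\leq N$ and $-1\leq\ell<t$ and an instruction
$i=\la q,a,q',a',d\ra\in\delta$, such that
\begin{enumerate}
\item[(1.1)] if $t=0$, then $(q,c)=(s_0,0)$;
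\item[(1.2)] if $\ell=-1$, then $a=\sigma(c)$;
\item[(1.3)] if $t=N$, then $q=f$.
\end{enumerate}
It stands for ``at time $t$, instruction $i$ is executed in cell $c$, which was
last visited at time $\ell$'', with $\ell=-1$ signifying a first visit. The
components of a record $x$ are written $t_x,c_x,\ell_x,q_x$, and so on.

\medskip\noindent{\bf Group 2.} For records $x$ and $y$, we include the fact
$\excl(x,y)$ in each of the following cases.
\begin{enumerate}
\item[(2.1)] (Two steps at once) \ $t_x=t_y$ and $x\neq y$.
\item[(2.2)] (Wrong state or position) \ $t_x=t_y-1$ and
$(q'_x,\,c_x+d_x)\neq(q_y,c_y)$.
\item[(2.3)] (Misreported visit) \ $t_x=\ell_y$ and
$(c_x,a'_x)\neq(c_y,a_y)$.
\item[(2.4)] (Overlooked visit) \ $\ell_y<t_x<t_y$ and $c_x=c_y$.
\end{enumerate}

\noindent{\bf Group 3.} To force the choice of a record for each time, we
include
\begin{enumerate}
\item[(3.1)] $\excl(t,t)$ for every time $t$;
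\item[(3.2)] $\excl(x,t_x)$ for every record $x$.
\end{enumerate}

\section{Main Results}\label{results}

\begin{proposition}\label{size}
The database $\edb$ can be computed in time polynomial in $p(|\sigma|)$ and the
lengths of $M$, $p$ and $\sigma$. The polynomial does not depend on $M$, $p$ or
$\sigma$.
\end{proposition}
Proof: Evaluate $N$, test the at most $(N+1)^3|\delta|$ candidate tuples
against Group~1, and test every pair of constants against Groups~2 and~3.
\hfill$\Box$

\begin{theorem}[Marek and Remmel; here with the program $P_1$]\label{main}
For all $M$, $p$ and $\sigma$ as in Section~\ref{techprel}, the stable models
of $\edb\cup P_1$ are in one-to-one correspondence with the computations of $M$
on $\sigma$ that reach $f$ in at most $p(|\sigma|)$ steps. The model can be
obtained from the computation in polynomial time, in the sense of
Proposition~\ref{size}, and the computation from the model in time linear in
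the length of the model.
\end{theorem}
Proof: Let $V$ be the set of all times and records, and write $u\to v$ when
$\excl(u,v)\in\edb$.

\medskip\noindent{\em Step 1. Stable models correspond to kernels.}
A {\em kernel} is a set $K\subseteq V$ such that
\begin{equation}\label{kernel}
V\setminus K=\{v : u\to v \mbox{ for some } u\in K\}.
\end{equation}
Given a set $S$ of ground atoms, let $K=\{u\in V:\out(u)\notin S\}$. The reduct
with respect to $S$ consists of $\edb$ and the clauses
$\out(v)\leftarrow\excl(u,v)$ with $u\in K$ and $v\in V$. Its least model is
\begin{equation}\label{least}
\edb\cup\{\out(v): u\to v \mbox{ for some } u\in K\}.
\end{equation}
Hence the stable models are exactly the sets
$S_K=\edb\cup\{\out(v):v\in V\setminus K\}$ for which $K$ is a kernel, and
distinct kernels give distinct models.

\medskip\noindent{\em Step 2. Kernels are the consistent selections.}
A {\em consistent selection} is a set of records, exactly one for each time,
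none of which excludes another.

Let $K$ be a kernel. By (\ref{kernel}), no member of $K$ excludes a member of
$K$. In particular $K$ contains no time, by (3.1). So every time $t$ is
excluded by a member of $K$, which must be a record with time $t$. By (2.1),
$K$ contains only one such record. Thus $K$ is a consistent selection.

Conversely, a consistent selection excludes none of its own members. Its record
for time $t$ excludes $t$, by (3.2), and all other records for time $t$, by
(2.1). So it satisfies (\ref{kernel}).

\medskip\noindent{\em Step 3. Consistent selections correspond to valid runs.}
The {\em log} of a valid run $\la i_0,\ldots,i_N\ra$ is the set
$\{\la t,c_t,\ell_t,i_t\ra : 0\leq t\leq N\}$, where $c_t$ is the cell in which
$i_t$ is executed and
\begin{equation}\label{last}
\ell_t=\max\bigl(\{-1\}\cup\{u : 0\leq u<t,\ c_u=c_t\}\bigr).
\end{equation}
A log lists the instructions of its run, so distinct runs have distinct logs.
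We show that the logs are exactly the consistent selections.

In a log we have $0\leq c_t\leq t\leq N$ and $-1\leq\ell_t<t$. Property (A)
gives (1.1) and rules out (2.2). Property (B) and (\ref{last}) give (1.2) and
rule out (2.3) and (2.4). Finally, $q_N=f$ gives (1.3), and (2.1) does not
arise because the times are distinct. So a log is a consistent selection.

Conversely, let $\{\la t,c_t,\ell_t,i_t\ra: 0\leq t\leq N\}$ be a consistent
selection, where $i_t=\la q_t,a_t,q'_t,a'_t,d_t\ra$. Since (2.3) never applies,
we have $c_{\ell_t}=c_t$ and $a'_{\ell_t}=a_t$ whenever $\ell_t\geq 0$. Since
(2.4) never applies, $c_u\neq c_t$ for $\ell_t<u<t$. Thus (\ref{last}) holds.
Also $q_N=f$ by (1.3), and hence $d_N=0$.

Let $t\leq N$, and assume inductively that $M$ has executed
$i_0,\ldots,i_{t-1}$ in cells $c_0,\ldots,c_{t-1}$. By (A), it is now in state
$q_t$ at cell $c_t$; here we use (1.1) if $t=0$ and the failure of (2.2) if
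$t>0$. By (B) and (\ref{last}), that cell holds $a'_{\ell_t}=a_t$ if
$\ell_t\geq 0$. If $\ell_t=-1$, it holds $\sigma(c_t)$, which is $a_t$ by
(1.2). Moreover $c_t+d_t\geq 0$, since this number is $c_{t+1}$ if $t<N$ and
$c_N$ if $t=N$. So $M$ can execute $i_t$ in cell $c_t$. It follows that
$\la i_0,\ldots,i_N\ra$ is a valid run whose log is the given selection.

\medskip\noindent{\em Step 4. Running times.}
Given a valid run, we replay it to obtain its log $K$ and write out $S_K$. This
takes polynomial time by Proposition~\ref{size}. Given $S_K$, we store the
arguments of its $\out$ atoms in a trie. We then scan the facts $\excl(x,t_x)$
of (3.2) and, whenever $x$ is not in the trie, place the instruction of $x$ in
position $t_x$ of the run. Both passes take linear time. \hfill$\Box$

\begin{corollary}\label{search}
The search problems solved by uniform logic programs in SLP are exactly the
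$\NP$ search problems, and the program $P_1$ solves all of them.
\end{corollary}
Proof: If an $\NP$ search problem is given by a machine $M$ with run-time
polynomial $p$, put $\mathit{edb}(I)=\mathit{edb}_{M,p,I}$, and let
$\mathit{sol}$ decode the computation, replay it and return its output.
Conversely, suppose that a problem is solved by a uniform program $P$. As $P$
is fixed, the grounding of $\mathit{edb}(I)\cup P$ has polynomial size. A
nondeterministic polynomial time machine can therefore guess $S$, check that
$S$ is the least model of its reduct, and output $\mathit{sol}(I,S)$.
\hfill$\Box$

\medskip
The companion result of \cite{mr03} on supported models follows as well. Let
$T(S)$ be the set of heads of those ground clauses whose bodies are true in
$S$. The set $S$ is a {\em supported model} if $T(S)=S$.

\begin{lemma}\label{supp}
The supported models and the stable models of $\edb\cup P_1$ coincide.
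\end{lemma}
Proof: The predicate $\excl$ heads no clauses other than the facts. So in a
model $S$ of either kind, the $\excl$ atoms are exactly those of $\edb$. For
such an $S$, both $T(S)$ and the least model of the reduct equal the set
(\ref{least}). \hfill$\Box$

\medskip
Since the equation $T(S)=S$ can also be checked in polynomial time for a fixed
program, we obtain the following.

\begin{corollary}
Corollary~\ref{search} remains true when stable models are replaced by
supported models.
\end{corollary}

We close with three remarks that match Theorem~\ref{main} to the conventions of
\cite{mr03}. None of them is used above.

First, that paper cuts the tape down to the cells $0,\ldots,N-1$. To obtain
exactly the runs that stay in these cells, admit only records with $c<N$. The
proof is unchanged.

Second, it writes out this tape at each of the $N+1$ times of a run. Replaying
the decoded instructions produces these $N(N+1)$ symbols, and the time is still
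linear in the length of the model. Indeed, for every tape symbol $a$, the model
mentions the $N(N+1)$ records $\la t,c,0,\la f,a,f,a,0\ra\ra$ with
$1\leq t\leq N$ and $0\leq c\leq N$, or $N^2$ of them if the tape is cut.

Third, its database describes $\delta$, the initial tape, the times and the
cells directly, together with successor, equality and inequality. To use that
database, code a record with $c<N$ as an $8$-tuple of its constants, writing
$\ell+1$ for $\ell$ and a direction symbol for $d$, and code a time $t$ as
$\la t,\ldots,t\ra$. Two Horn clauses define $<$ from successor. All the
conditions in Groups~1--3 can then be written with $\wedge$, $\vee$ and
$\exists$ from these relations and the constants $0$, $s_0$, $f$ and the three
directions. For instance, $t\neq N$ says that $t$ has a successor, and
$c'\neq c+1$ says that $c'\leq c$ or $c<z<c'$ for some $z$. So a fixed set of
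Horn clauses derives $\excl$ as a relation between $8$-tuples. Add them to
$P_1$, reading $X$ and $Y$ as $8$-tuples of variables. Horn clauses survive in
every reduct, and tuples outside $V$ occur in no derived $\excl$ atom. Hence
Step~1 holds with $\edb$ replaced by the least model of the database and these
Horn clauses, and the other steps are unaffected.

\end{document}
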